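# Polyphase codes with sidelobe energy $O(n^{4/3}\log^C n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the optimum of the polyphase code design problem grows with the code length. We prove that for every $n\ge3$ there are $n$ complex numbers of unit norm whose total aperiodic autocorrelation sidelobe energy is $O(n^{4/3}\log^C n)$, where $C$ is an absolute constant. This lowers the exponent $3/2$ attained by chirps and Frank codes, and answers a question of Schmidt on Littlewood's $L^4$ problem for polynomials with unimodular coefficients. The same bound holds with $q$-th roots of unity whenever $q\ge\max\{3,n^{1/3}\}$. We also show that the largest Mahler measure of a polynomial with $n$ unimodular coefficients is $\sqrt n-o(1)$. The construction is probabilistic, and we do not claim that $4/3$ is optimal.

## 1. Introduction

A polyphase code of length $n$ is a tuple $\mathbf z=(z_1,\dots,z_n)$ of complex numbers of unit norm. Its aperiodic autocorrelations are $A(j)=\sum_{k=1}^{n-j}z_k\overline z_{k+j}$. Minimizing their total energy is the complex polynomial optimization problem

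$$
E_n:=\begin{cases}\min\limits_{\mathbf z\in\mathbb C^n}& E(\mathbf z):=\sum_{j=1}^{n-2}|A(j)|^2\\ \ \text{s.t.}&|z_k|^2=1,\quad k=1,\dots,n.\end{cases}\tag{PCD}
$$

The last sidelobe is omitted because $|A(n-1)|=1$. This problem is central to radar pulse compression. Wang and Magron [16] use it as the main application of their real moment-HSOS hierarchy, and determine $E_n$ numerically for $4\le n\le10$. Computations of this kind leave open how $E_n$ grows.

The growth of $E_n$ is also a classical question in analysis. Let $P_{\mathbf z}(\theta)=\sum_kz_ke^{-2\pi\mathbf ik\theta}$, with norms taken over $\theta\in[0,1]$. Then

$$
2E(\mathbf z)+2=\|P_{\mathbf z}\|_4^4-n^2=\int_0^1\big(|P_{\mathbf z}|^2-n\big)^2\,d\theta.\tag{1.1}
$$

Littlewood [9, 10] asked how slowly this quantity can grow. The chirp $z_k=e^{\pi\mathbf ik^2/n}$ gives the order $n^{3/2}$ [9, 13]. Schmidt [14] determined the asymptotic constants for the chirp and for Frank codes, and left open whether any family does better than Frank codes. Local optimization started from such codes gives much smaller energies at moderate lengths [15]. To our knowledge, however, no bound $o(n^{3/2})$ has been proved. In particular, the flatness estimates of Kahane [7] and of Bombieri and Bourgain [2] give weaker bounds than the chirp when inserted in (1.1).

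In this paper, we prove (Theorem 5.1) that

$$E_n\le Cn^{4/3}(\log n)^C\qquad\text{for all }n\ge3,$$

with an absolute constant $C$. Table 1 compares this with the earlier constructions.

**Table 1.** Sidelobe energy and merit factor $n^2/(2E+2)$ as $n\to\infty$.

| Code | Energy | Merit factor |
|---|---|---|
| Chirp [14] | $\sim\frac1\pi n^{3/2}$ | $\sim\frac\pi2n^{1/2}$ |
| Frank, $n$ a square [14] | $\sim\frac2{\pi^2}n^{3/2}$ | $\sim\frac{\pi^2}4n^{1/2}$ |
| Theorem 5.1 | $O(n^{4/3}\log^Cn)$ | $\Omega(n^{2/3}\log^{-C}n)$ |

The bound persists for finite alphabets of size at least $n^{1/3}$ (Corollary 5.2). Furthermore, we obtain unimodular polynomials whose Mahler measure, and hence whose $L^1$ norm, is at least $\sqrt n-O(n^{-1/6}\log^Cn)$ (Corollary 5.3). This improves Newman's bound $\sqrt n-O(1)$ for the $L^1$ norm [13] and the bound $\sqrt n-O(\log n)$ of Beller and Newman for the Mahler measure [1].

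The idea is as follows. The sidelobe energy of a chirp comes from its two ends. We taper the ends and restore unit modulus by adding a random signal with one-sided spectrum (Section 3). On the Fourier side this signal becomes a weak, spread-out echo. A second echo turns its amplitude error into a harmless phase error, a third echo does the same for the second, and so on. Damping this chain over $N$ steps reduces the energy by a factor of about $N$, and the nonlinear errors allow $N\asymp n^{1/6}$ (Section 4).

Several ingredients have precedents. Random correction to unit modulus goes back to Körner [8] and Kahane [7]. Reflecting zeros without changing the modulus underlies Huffman sequences [6]. Paired echoes are classical in radar, and Cook and Paolillo [3] used predistortion against the ripples of a chirp. Alternating between time and frequency constraints is the principle of the algorithms in [5, 15]. What we add is the one-sided random filling, the damped chain, and their analysis.

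## 2. Notation and preliminaries

Let $e(x):=e^{2\pi\mathbf ix}$ and $\widehat f(\nu):=\int_{\mathbb R}f(x)e(-x\nu)\,dx$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout the construction $n$ is sufficiently large, and

$$
L:=\sqrt n,\quad \ell:=\log L,\quad S:=\ell^2,\quad J:=\lceil L^{1/3}\rceil,\quad N:=2J,\quad K:=\frac L{4N},\quad h:=\frac{4\ell^4}K.
$$

We put $I:=[0,L]$. We write $X\lesssim Y$ or $X=\widetilde O(Y)$ if $|X|\le C\ell^CY$. Thus

$$L\asymp N^3,\qquad K\asymp N^2,\qquad 1/L\le h\lesssim N^{-2}.$$

A number is *negligible* if it is $O_A(L^{-A})$ for every $A>0$. A function is *negligible on a set* if it is $O_A(L^{-A}(1+|x|)^{-2})$ there for every $A>0$.

We use three standard inequalities.

* If the real numbers $\lambda_t$ are pairwise at distance at least $1$, then [12]
$$\int_0^1\Big|\sum_tb_te(\lambda_ty)\Big|^2dy\le C\sum_t|b_t|^2.\tag{2.1}$$
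* Let $X$ be a complex function of finitely many independent random variables. If changing the $m$-th variable changes $X$ by at most $d_m$, then McDiarmid's inequality [11], applied to the real and imaginary parts, gives
$$\mathbb P(|X-\mathbb EX|>v)\le4\exp\Big(-v^2\Big/\sum_md_m^2\Big).\tag{2.2}$$
* For a Schwartz function $f$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|f\|_1\le C\|\widehat f\|_2^{1/2}\|(\widehat f)'\|_2^{1/2}.\tag{2.3}$$

### 2.1. The Fresnel transform

For $t\in\mathbb R$, define $F^t$ on Schwartz functions by $\widehat{F^tf}(\nu)=e(-t\nu^2/2)\widehat f(\nu)$, and let $F:=F^1$. These operators form a group. They commute with convolutions and with the reflection $x\mapsto L-x$. Moreover,

$$
F\overline f=\overline{F^{-1}f},\qquad F^tf(x)=(\mathbf it)^{-1/2}\int e\Big(\frac{(x-y)^2}{2t}\Big)f(y)\,dy\quad(t>0).\tag{2.4}
$$

For a Schwartz function $G$, the Fourier transform of $e(x^2/2)G(x)$ is therefore $\mathbf i^{1/2}e(-\nu^2/2)FG(\nu)$. Poisson summation yields

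$$
\sum_{k\in\mathbb Z}e\Big(\frac{k^2}{2n}\Big)G\Big(\frac kL\Big)e(-k\theta)=\mathbf i^{1/2}L\sum_{m\in\mathbb Z}e\Big(-\frac{x_m^2}2\Big)FG(x_m),\qquad x_m:=L(\theta+m).\tag{2.5}
$$

So we shall look for a function $U$ such that both $|U|$ and $|FU|$ are close to $\mathbf 1_I$.

Fix a smooth even function $\rho\ge0$, supported in $[-1,1]$, with $\int\rho=1$ and $|\widehat\rho(y)|\le C\exp(-c|y|^{1/2})$. A multiple of the usual bump $\exp(-1/(1-x^2))$ has these properties. Put $\rho_N(\nu):=N^{-1}\rho(\nu/N)$, and define $g$ by

$$\widehat g=\psi:=\mathbf 1_{[2N,K-N]}*\rho_N.$$

Then $0\le\psi\le1$, $\operatorname{supp}\psi\subseteq[N,K]$, $|\psi^{(j)}|\le C_jN^{-j}$, and

$$|g(y)|\le\min\{K,|y|^{-1}\}\,|\widehat\rho(Ny)|.\tag{2.6}$$

The first lemma says that the functions $F^tg$ move to the right and are locally almost orthogonal.

**Lemma 2.1.**

1. *The function $g$ is negligible outside $[-1,1]$. For $1\le t\le N$, the function $F^tg$ is negligible outside $[0,L/2]$, uniformly in $t$.*
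2. *If $|c_1|,\dots,|c_N|\le1$ and $x_0\in\mathbb R$, then $\int_{x_0}^{x_0+1}\big|\sum_{t=1}^Nc_tF^tg\big|^2\le C\ell$.*

*Proof.* (1) The claim about $g$ follows from (2.6). Next, write
$$F^tg(x)=\int\psi(\nu)e(x\nu-t\nu^2/2)\,d\nu.$$
On the support of $\psi$ we have $tN\le t\nu\le L/4$. For $x\notin[0,L/2]$ this gives $|x-t\nu|\ge c(|x|+tN)$, and hence
$$|\partial_\nu^j(x-t\nu)^{-1}|\le C_jN^{-j}(|x|+N)^{-1}.$$
Integrating by parts $A$ times, we get $|F^tg(x)|\le C_AK\big(N(|x|+N)\big)^{-A}$.

(2) By (2.6), $\int y^2|g(y)|\,dy\le C$. Expanding the square in (2.4) and using $e(y^2/2t)=1+O(y^2/t)$, we obtain
$$F^tg(x)=(\mathbf it)^{-1/2}e(x^2/2t)\,\psi(x/t)+O(t^{-3/2}).$$
For $0\le y\le1$ it follows that
$$F^tg(x_0+y)=(\mathbf it)^{-1/2}e(x_0^2/2t)\,\psi(x_0/t)\,e(x_0y/t)+O(t^{-3/2}).$$
The errors sum to $O(1)$. The main term vanishes unless $x_0/t\ge N$. If $t<t'\le N$ both satisfy this condition, then
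$$\frac{x_0}t-\frac{x_0}{t'}=\frac{x_0}{t'}\cdot\frac{t'-t}t\ge1.$$
Now (2.1) bounds the integral by $C+C\sum_{t\le N}1/t\le C\ell$. ∎

## 3. Filling the ends of a tapered chirp

We begin with a smooth approximation of $\mathbf 1_I$ on which $F$ acts by conjugation. Let

$$\tau:=S-\mathbf i/2,\qquad\gamma(x):=\tau^{-1/2}e^{-\pi x^2/\tau},\qquad a:=\mathbf 1_{[S/2,L-S/2]}*\gamma,\qquad b:=a+1/L.$$

**Lemma 3.1.** *The function $a$ is Schwartz and satisfies $Fa=\overline a$, $a(L-x)=a(x)$ and $|a|\le2$. It is negligible outside $I$, and $a-1$ is negligible on $[S,L-S]$. On $[0,S]$ we have*
$$\frac1{2L}\le|b|\le1+\frac2L,\qquad|b'|\le C|b|.$$

*Proof.* We have $\widehat\gamma(\nu)=e^{-\pi\tau\nu^2}$ and $\tau+\mathbf i=\overline\tau$. Hence $F\gamma=\overline\gamma$ and $Fa=\overline a$. The function $\gamma$ is even, has integral one, and satisfies
$$|\gamma(x)|=|\tau|^{-1/2}e^{-\pi Sx^2/|\tau|^2}.$$
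Thus $\|\gamma\|_1\le1.1$ and $\int_{|x|>S/2}|\gamma|\le e^{-S/2}$, which is negligible. Together with the Gaussian decay, this proves the claims about $a$.

On $[-S/2,S/2]$ we have $|\arg\gamma|\le\pi/8+o(1)$, so $\operatorname{Re}\gamma\ge|\gamma|/2$. Also $|(\log|\gamma|)'|\le\pi$ there. For $x\in[0,S]$, up to negligible errors,
$$a(x)=\int_{-S/2}^{x-S/2}\gamma,\qquad b'(x)=\gamma(x-S/2).$$
Therefore
$$\operatorname{Re}b(x)\ge\frac1{2L}+\frac12\int_{-S/2}^{x-S/2}|\gamma|.$$
If $x\ge1$, the last integral is at least $e^{-\pi}|\gamma(x-S/2)|$. If $x\le1$, then $\gamma(x-S/2)$ is negligible. This gives the lower bound on $|b|$ and the bound on $b'$.

For $x\le S/2$ we have $|a(x)|\le\|\gamma\|_1/2<1$. For $S/2\le x\le S$, the value $a(x)$ differs negligibly from $1-v$, where $v=\int_{x-S/2}^{S/2}\gamma$. Since $|v|\le1$ and $\operatorname{Re}v\ge|v|/2$, we have $|1-v|\le1$. This gives the upper bound. ∎

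Next we build a random rational function with mean one and with modulus almost exactly $1/|b|$ on $[0,S]$. Put $\lambda:=\max\{0,-\log|b|\}$ on $[0,S]$. Extend it continuously so that it is linear on $[-1,0]$ and on $[S,S+1]$, and zero outside $[-1,S+1]$. By Lemma 3.1, $0\le\lambda\le\ell+1$ and $\lambda$ is $C\ell$-Lipschitz. For $m\in\mathbb Z$, set

$$y_m:=\frac{mh}S,\qquad\mu_m:=1-\frac{\lambda(y_m)}{\pi S}\in[\tfrac12,1].$$

Let $\mathcal M:=\{m: y_m\in[-1,S+1]\}$. Choose independent signs $s_m\in\{\pm1\}$, $m\in\mathcal M$, with $\mathbb Es_m=\mu_m$, and define

$$\Pi(x):=\prod_{m\in\mathcal M}\frac{x-y_m+\mathbf ihs_m}{x-y_m+\mathbf ih\mu_m}.$$

By independence, $\mathbb E\Pi(x)=1$. We shall use the weights $\omega_m(x):=h/(h+|x-y_m|)$ and their sum $\Omega:=\sum_{m\in\mathcal M}\omega_m$. Comparison with an integral gives

$$\Omega(x)\le C\ell^3\quad(x\in\mathbb R),\qquad\Omega(x)\le CS^2/|x|\quad(|x|\ge L).\tag{3.1}$$

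**Lemma 3.2.** *The following hold uniformly over all choices of signs.*

1. *$\log|\Pi|=\lambda+\widetilde O(h)$ on $\mathbb R$. In particular, $|b\Pi|=1+\widetilde O(h)$ on $[0,S]$.*
2. *The Fourier transform $p$ of $\Pi-1$ vanishes on $(-\infty,0)$ and satisfies $\|p\|_1\le L^3$. Moreover, $\int_{K/4}^\infty|p|$ is negligible.*

*Proof.* (1) Since $\mu_m=1$ for $m\notin\mathcal M$, we have
$$\log|\Pi(x)|=\sum_{m\in\mathbb Z}\int_{\mu_mh}^h\frac{t\,dt}{(x-y_m)^2+t^2}.$$
Replace every $\mu_m$ by $1-\lambda(x)/(\pi S)$. This changes the sum by at most
$$C\ell\sum_{m\in\mathbb Z}\min\{1,|x-y_m|\}\,\omega_m(x)^2\lesssim h.$$
For $t\ge h/2$, Poisson summation gives
$$\sum_{m\in\mathbb Z}\frac t{(x-y_m)^2+t^2}=\frac{\pi S}h\sum_{j\in\mathbb Z}e^{-2\pi|j|tS/h}e(jxS/h)=\frac{\pi S}h\big(1+O(e^{-\pi S})\big).$$
So the modified sum equals $\lambda(x)$ up to a negligible error. The last claim follows from $|b|\le1+2/L$ and $1/L\le h$.

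(2) All poles of $\Pi$ have imaginary part at most $-h/2$. On $\operatorname{Im}x\ge-h/4$, the $m$-th factor differs from $1$ by at most $C\omega_m(\operatorname{Re}x)$. Hence
$$|\Pi(x)-1|\le e^{C\Omega(\operatorname{Re}x)}-1.$$
By the Paley–Wiener theorem and (3.1), $p$ vanishes on $(-\infty,0)$ and
$$\|e^{\pi h\nu/2}p(\nu)\|_2=\|\Pi(\cdot-\mathbf ih/4)-1\|_2\le e^{C\ell^3}.$$
As $hK/4=\ell^4$, the Cauchy–Schwarz inequality shows that $\int_{K/4}^\infty|p|$ is negligible.

On the real line, part (1) gives $|\Pi|\le CL$. Using this for $|x|\le L$ and (3.1) for $|x|\ge L$, we get $\|p\|_2\le L^2$. Another application of Cauchy–Schwarz, on $[0,K/4]$, gives $\|p\|_1\le L^3$. ∎

We can now fill the left end of $a$.

**Proposition 3.3.** *Let $(c_t)_{t=1}^N$ and $(c'_t)_{t=1}^N$ be fixed sequences with entries of modulus at most one. There is a Schwartz function $f_0$, with $\operatorname{supp}\widehat{f_0}\subseteq[N,K]$ and $|f_0|\le C$, that has the following properties.*

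1. *$f_0$ is negligible outside $[-1,S+1]$, and $F^tf_0$ is negligible outside $I$ for $1\le t\le N$.*
2. *$\big||a+f_0|-\mathbf 1_I\big|\lesssim N^{-1/2}$ on $[-1,S+1]$, except possibly on $[0,2/N]\cup[S-2/N,S]$.*
3. *$\big|\sum_tc_tF^tf_0\big|+\big|\sum_tc'_tF^tf_0\big|\lesssim N^{-1}$ on $\mathbb R$.*

*Proof.* Let $\chi:=\mathbf 1_{[1/N,S-1/N]}*\big(N\rho(N\cdot)\big)$. It is supported in $[0,S]$ and equals one on $[2/N,S-2/N]$. Put
$$w:=\chi b(\Pi-1),\qquad f_0:=g*w.$$
The function $w$ is smooth and supported in $[0,S]$. It has mean zero, and $|w|\le C$ by Lemma 3.2(1). Property (1) follows from Lemma 2.1(1) for every choice of signs.

We first compare $f_0$ with $w$. We have $\widehat{\chi b}=\widehat\chi*\widehat a+\widehat\chi/L$, where
$$|\widehat\chi(\nu)|\le S|\widehat\rho(\nu/N)|,\qquad|\widehat a(\nu)|\le Le^{-\pi S\nu^2}.$$
So $\widehat{\chi b}$ has $L^1$ norm at most $L^C$, and negligible $L^1$ norm outside $[-N\ell^3,N\ell^3]$. By Lemma 3.2(2), $\widehat w=\widehat{\chi b}*p$ has negligible $L^1$ norm outside $[-N\ell^3,K/2]$.

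Define $g_0$ by $\widehat{g_0}=\mathbf 1_{[-2N\ell^3,2N]}*\rho_N$. Then $\|g_0\|_2\lesssim N^{1/2}$, and $\widehat g+\widehat{g_0}=1$ on $[-N\ell^3,K/2]$. Consequently,

$$\|w-f_0-g_0*w\|_\infty\ \text{ is negligible}.\tag{3.2}$$

We next prove a concentration estimate. Fix $\kappa\in L^2[0,S]$. Flipping $s_m$ multiplies $\Pi(x)$ by a number within $C\omega_m(x)$ of $1$. Since $|\chi b\Pi|\le2$, it changes $\int\kappa w$ by at most $d_m:=C\int_0^S|\kappa|\omega_m$. We have $\int_0^S\omega_m\le Ch\ell$, so Cauchy–Schwarz and (3.1) give
$$\sum_md_m^2\le Ch\ell\int_0^S|\kappa|^2\Omega\le Ch\ell^4\|\kappa\|_{L^2[0,S]}^2.$$
By (2.2),

$$\mathbb P\Big(\Big|\int\kappa w\Big|>\ell^3h^{1/2}\|\kappa\|_{L^2[0,S]}\Big)\le4e^{-c\ell^2}.\tag{3.3}$$

Apply (3.3) with $\kappa(y)=H(x-y)$, where $H$ is one of
$$g_0,\qquad\sum_tc_tF^tg,\qquad\sum_tc'_tF^tg,$$
and $x$ runs over a grid of spacing $L^{-10}$ in $[-1,L]$. For the first kernel, $\|\kappa\|_{L^2[0,S]}\lesssim N^{1/2}$. For the other two, $\|\kappa\|_{L^2[0,S]}\lesssim1$ by Lemma 2.1(2). There are $O(L^{11})$ events, so some choice of signs avoids all of them. Fix such a choice.

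Each $\widehat H$ is bounded by $N$ and supported in $[-L,L]$, so $|(H*w)'|\le L^4$. The estimates therefore extend from the grid to all of $[-1,L]$. As $h^{1/2}\lesssim N^{-1}$, they read
$$|g_0*w|\lesssim N^{-1/2},\qquad\Big|\sum_tc_tF^tf_0\Big|+\Big|\sum_tc'_tF^tf_0\Big|\lesssim N^{-1}.$$
Together with (1), this proves (3).

By (3.2), $f_0=w+\widetilde O(N^{-1/2})$ on $[-1,S+1]$. In particular $|f_0|\le C$. On $[2/N,S-2/N]$ we have $a+w=b\Pi-1/L$, whose modulus is $1+\widetilde O(h)$. Outside $[0,S]$ we have $w=0$, and $a-\mathbf 1_I$ is negligible on $[-1,0)\cup(S,S+1]$. This proves (2). ∎

## 4. Cancelling the echoes

The function $Ff_0$ is spread out, but it has the same $L^2$ norm as $f_0$. Filling the ends alone would thus not improve on the chirp. We now add further terms that make the perturbation almost purely imaginary away from the ends. Let

$$B:=[S+1,L-S-1],\qquad\Gamma:=[-1,L+1]\setminus B.$$

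**Theorem 4.1.** *There are Schwartz functions $U$ and $D$ such that $FU=\overline U$ and the following hold.*

1. *$\widehat D$ is supported in $[-K,K]$, $D$ is negligible outside $I$, and $U-1-D$ is negligible on $B$. Moreover, $|D|\lesssim N^{-1}$ and $|\operatorname{Re}D|\lesssim N^{-2}$ on $\mathbb R$.*
2. *The error $\delta:=\big||U|-\mathbf 1_I\big|$ is bounded by $C$ and is negligible outside $[-1,L+1]$. It satisfies $\delta\lesssim N^{-2}$ on $B$, and $\delta\lesssim N^{-1/2}$ on $\Gamma$ outside four intervals of length $2/N$.*

*Proof.* Put $\alpha_j:=1-j/J$ for $0\le j\le J$. Apply Proposition 3.3 with $c_t=(-1)^t\alpha_{\lceil t/2\rceil}$, and with $c'_t=1$ for odd $t$ and $c'_t=0$ for even $t$. Let $f(x):=f_0(x)+f_0(L-x)$, and define

$$X:=\sum_{j=1}^J\alpha_jF^{2j}f,\qquad Y:=\sum_{j=1}^J\alpha_jF^{2j-1}f,\qquad Z:=\frac1J\sum_{j=1}^JF^{2j-1}f.$$

Since $F$ commutes with $x\mapsto L-x$, these functions are negligible outside $I$, and

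$$|X-Y|\lesssim N^{-1},\qquad|Z|\lesssim N^{-2}.\tag{4.1}$$

Now set

$$D:=(X-Y)-\overline{(X-Y)}+\overline Z,\qquad U:=a+f+D.$$

The relations $\alpha_0=1$, $\alpha_J=0$ and $\alpha_{j-1}=\alpha_j+1/J$ give
$$F(f+X)=Y+Z,\qquad FY=X.$$
By (2.4), we also have $F(\overline Y+\overline Z)=\overline f+\overline X$ and $F\overline X=\overline Y$. Writing $U=a+(f+X)-Y-\overline X+(\overline Y+\overline Z)$, we obtain
$$FU=\overline a+(Y+Z)-X-\overline Y+(\overline f+\overline X)=\overline U.$$

Since $\operatorname{Re}D=\operatorname{Re}Z$, the bounds on $D$ follow from (4.1). The support of $\widehat D$ lies in $[-K,K]$ because that of $\widehat f$ does. Both $a-1$ and $f$ are negligible on $B$. This proves (1).

On $B$, up to a negligible error,
$$|U|^2=1+2\operatorname{Re}D+|D|^2=1+\widetilde O(N^{-2}).$$
On $[-1,S+1]$ we have $U=a+f_0+\widetilde O(N^{-1})$, so Proposition 3.3(2) applies. The other part of $\Gamma$ is covered by the symmetry $U(L-x)=U(x)$. Finally, $a$, $f$ and $D$ are bounded, and negligible outside $[-1,L+1]$. This proves (2). ∎

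Since $L\asymp N^3$ and $|\Gamma|\lesssim1$, Theorem 4.1(2) gives

$$\int_{\mathbb R}\delta^2\lesssim\frac L{N^4}+\frac1N\lesssim\frac1N,\qquad\sum_{k\in\mathbb Z}\delta(k/L)^2\lesssim\frac LN.\tag{4.2}$$

For the second bound we used that an interval of length $s$ contains at most $Ls+1$ points $k/L$.

## 5. Application to polyphase code design

It remains to sample $U$ and normalize the samples.

**Theorem 5.1.** *There is an absolute constant $C$ such that for every $n\ge3$, some polyphase code $\mathbf z$ of length $n$ satisfies*

$$\big\||P_{\mathbf z}|-\sqrt n\big\|_2^2\le Cn^{1/3}(\log n)^C,\qquad\|P_{\mathbf z}\|_\infty\le C\sqrt n\,(\log n)^C,\tag{5.1}$$

*and*

$$E_n\le E(\mathbf z)\le Cn^{4/3}(\log n)^C.$$

*Proof.* By enlarging $C$, we may assume that $n$ is large. Take $U$ and $D$ from Theorem 4.1, and put
$$u_k:=e(k^2/2n)\,U(k/L),\qquad k\in\mathbb Z.$$
For $1\le k\le n$, let $z_k:=u_k/|u_k|$, with $z_k:=1$ if $u_k=0$. Put $z_k:=0$ for all other $k$, and let $r_k:=z_k-u_k$. We extend the notation $P_{\mathbf z}$ to summable sequences, so that $P_{\mathbf z}=P_u+P_r$.

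*The sequence $u$.* Let $0<\theta<1$. Among the points $x_m=L(\theta+m)$, only $x_0$ lies in $I$. Since $|FU|=|U|$, formula (2.5) gives
$$\big||P_u(\theta)|-L\big|\le L\sum_{m\in\mathbb Z}\delta(x_m).$$
The terms with $|m|\ge2$ have a negligible sum. By (4.2) and the boundedness of $\delta$,

$$\big\||P_u|-L\big\|_2^2\lesssim L/N,\qquad\|P_u\|_\infty\le CL.\tag{5.2}$$

*The $L^2$ norm of $P_r$.* We have $|r_k|=\delta(k/L)$ for $k\ne0$, and $|r_0|\le C$. Parseval's identity and (4.2) give

$$\|P_r\|_2^2\lesssim L/N.\tag{5.3}$$

*The maximum of $P_r$.* Let $Q:=2\operatorname{Re}D+|D|^2$. This Schwartz function satisfies $|Q|\lesssim N^{-2}$, is negligible outside $I$, and has Fourier transform supported in $[-2K,2K]$. On $B$,
$$\frac U{|U|}-U=U\big(|U|^{-1}-1\big)=-\frac Q2+\widetilde O(N^{-3}).$$
Write
$$r_k=-\tfrac12e(k^2/2n)\,Q(k/L)+r'_k.$$
Then $|r'_k|\lesssim N^{-3}$ if $k/L\in B$, and $|r'_k|\le C$ for the $\widetilde O(L)$ indices with $k/L\in\Gamma$. The remaining terms have a negligible sum. Hence
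$$\sum_k|r'_k|\lesssim L^2N^{-3}+L\lesssim L.$$

Fix a smooth function $\beta$ that is supported in $[-3,3]$ and equals one on $[-2,2]$. Then $FQ=H*Q$, where $\widehat H(\nu)=\beta(\nu/K)e(-\nu^2/2)$. We have $\|\widehat H\|_2\le CK^{1/2}$ and $\|(\widehat H)'\|_2\le CK^{3/2}$, so (2.3) gives $\|H\|_1\le CK$. Therefore
$$\sum_m|FQ(x_m)|\le\|H\|_1\sup_y\sum_m|Q(y+mL)|\lesssim KN^{-2}\lesssim1.$$
Applying (2.5) to $Q$, we conclude that

$$\|P_r\|_\infty\lesssim L.\tag{5.4}$$

*Conclusion.* Since $L=\sqrt n$ and $L/N\asymp n^{1/3}$, the estimates (5.2)–(5.4) prove (5.1). Finally, (1.1) gives
$$2E(\mathbf z)+2\le\big(\|P_{\mathbf z}\|_\infty+\sqrt n\big)^2\,\big\||P_{\mathbf z}|-\sqrt n\big\|_2^2\lesssim n^{4/3}.\qquad∎$$

In practice the phases are often restricted to a finite alphabet. Independent random rounding, as in [7, 8], carries the bound over to this setting.

**Corollary 5.2.** *For all integers $n,q\ge3$, there is a code $\boldsymbol\zeta$ of length $n$ whose entries are $q$-th roots of unity and for which*
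$$E(\boldsymbol\zeta)\le Cn^{4/3}(\log n)^C+3\pi^2n^2/q^2.$$

*Proof.* Let $\mathbf z$ be given by Theorem 5.1, and put $\sigma:=\cos(\pi/q)$. The convex hull of the $q$-th roots of unity contains the disc of radius $\sigma$. So there are independent random $q$-th roots of unity $\zeta_k$ with $\mathbb E\zeta_k=\sigma z_k$.

For $j\ge1$, the sum $\sum_k\zeta_k\overline\zeta_{k+j}$ has mean $\sigma^2A(j)$. Each term has variance $1-\sigma^4\le2\pi^2/q^2$, and is correlated with at most two other terms. Hence the variance of the sum is at most $6\pi^2(n-j)/q^2$. Summing over $j$ gives $\mathbb EE(\boldsymbol\zeta)\le E(\mathbf z)+3\pi^2n^2/q^2$. ∎

Thus about $n^{1/3}$ phases suffice for the bound of Theorem 5.1, whereas a Frank code [4] uses $\sqrt n$ phases.

Our last result concerns the Mahler measure $M(P):=\exp\int_0^1\log|P|$.

**Corollary 5.3.** *For every $n\ge3$, there is a polyphase code $\mathbf z'$ of length $n$ such that*
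$$\sqrt n-Cn^{-1/6}(\log n)^C\le M(P_{\mathbf z'})\le\|P_{\mathbf z'}\|_1\le\sqrt n.$$

*Proof.* The last two inequalities hold for every code. For the first, we may assume that $n$ is large. Take $\mathbf z$ from Theorem 5.1, and let
$$R(\theta):=P_{\mathbf z}(\theta)-z_1e(-\theta),\qquad v:=|R|/\sqrt n.$$
Then $\int v^2=1-1/n$, and $\int(v-1)^2\lesssim n^{-2/3}$ by (5.1).

Obtain $\mathbf z'$ by replacing $z_1$ with a uniformly random point of the unit circle. Jensen's formula gives $\mathbb E\log|P_{\mathbf z'}(\theta)|=\log\max\{|R(\theta)|,1\}$. For all $v\ge0$,
$$\log\max\{v,n^{-1/2}\}\ge\tfrac12(v^2-1)-C\ell(v-1)^2.$$
For $v\ge1/2$ this follows from Taylor's formula. For $v<1/2$ it holds because the left side is at least $-\ell$. Integrating over $\theta$, we get
$$\mathbb E\log\big(M(P_{\mathbf z'})/\sqrt n\big)\ge-C\ell^Cn^{-2/3}.$$
Some choice of $z'_1$ satisfies the same bound, and the claim follows from $e^{-x}\ge1-x$. ∎

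## 6. Conclusions

We have shown that the optimum of (PCD) is $O(n^{4/3}\log^Cn)$. Chirps and Frank codes therefore miss the optimal sidelobe energy by a factor of at least $n^{1/6-o(1)}$. The result is asymptotic. The logarithmic factors have not been optimized, and we claim neither an advantage at practical lengths nor a small peak sidelobe for these codes.

The exponent $4/3$ comes from the term $|D|^2$ in Theorem 4.1, which is left uncorrected. Cancelling it by further echoes might lower the exponent, and it would be interesting to know whether $E_n\le n^{1+o(1)}$. In the other direction, we prove no lower bound. A natural question is whether certificates from the moment-HSOS hierarchy of [16] can be constructed for all $n$ so as to show that $E_n\to\infty$.
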